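# Coded Computation on Shuffled Mini-Batches

Claude

*Autonomous unpublished manuscript*

**Abstract.** An erasure code can make a matrix–vector product on $n$ workers $\Theta(\log n)$ times faster when running times are shifted exponentials. Learning algorithms, however, reshuffle their data and multiply only a random batch of rows in each step. We ask how much of the speedup survives if the data are encoded once, before the batches are drawn.

For codes whose workers read whole coded rows, we find a sharp law. If all rows are equally likely to be drawn and the batch has a fraction $\theta$ of the largest possible entropy, the speedup is at most $(1+o(1))/\theta$, and some such batch distribution attains it. This holds when batches are large but form a superpolynomially small part of the data, and the storage overhead grows slowly. Under full shuffling, these codes therefore gain nothing asymptotically.

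Most of the speedup returns if rows may be cut into pieces. For a large enough field, rows of length at least $k$, and batches of at least $n^3\log^2 n$ rows, we give a randomized code that computes the product from any $k$ workers. Its storage and reading overheads are $O(\log^* k)$, and its download overhead is $O(1)$ with high probability. For the polynomial codes known to us, the product of the reading and download overheads is of order $k$. Applied to small clusters of workers, the code gives a speedup of $\Omega(\log n/\log^* n)$ under full shuffling.

## I. Introduction

A synchronous distributed computation moves at the pace of its slowest machine. Lee, Lam, Pedarsani, Papailiopoulos and Ramchandran [1] showed that linear computations can escape this rule. If the rows of a data matrix $\mathbf A$ are encoded with an MDS code, then $\mathbf A\mathbf x$ can be decoded from the fastest workers. In their model, the average runtime on $n$ workers falls from $\Theta(\log n/n)$ to $\Theta(1/n)$.

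The same paper studies a second primitive, the random reshuffling of rows between passes over the data. It treats the two separately: its coded gradient descent uses all of $\mathbf A$ in every step. A mini-batch method needs both. It draws a fresh set $S$ of rows and requires only $\mathbf A_S\mathbf x$, in time proportional to $|S|$.

The two primitives conflict. A parity row is economical when the rows it combines are needed together, and shuffling separates them. One could encode each batch after drawing it, but every step would then move a batch of rows across the network. This leads to our question:

*Can data be encoded once so that the gain of coded computation is available on a freshly shuffled batch?*

We show that the answer is no for codes that, like those of [1], keep rows whole. It is yes, up to an iterated logarithm, for codes that split rows.

### A. Overview of the Main Results

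Consider three workers, and group the rows into pairs $(1,2),(3,4),\dots$. For the first pair the workers hold $\mathbf a_1$, $\mathbf a_2$ and $\mathbf a_1+\mathbf a_2$, and likewise for the others. On the batch $\{1,2\}$, three inner products tolerate one straggler. On the batch $\{1,3\}$ the code uses six, whereas replication uses four. Storing the sum of every two rows would restore the gain, at a quadratic cost in storage.

One may hope that a better code shares its redundancy across a large batch. Our first result shows that the entropy of the batch limits such sharing. Let $\mathbf A$ have $q$ rows of length $r$, and let a batch contain $b$ of them, each row being equally likely to appear. The *randomness* of the batch is $\theta=H(S)/\log\binom qb$, so full shuffling has $\theta=1$. The uncoded runtime is $(1+o(1))\log n/(\mu n)$, where $\mu$ is the straggling parameter.

**Theorem 1 (The price of shuffling, informal).** *Suppose that workers read whole coded rows, $b\gg n\log n$, $q/b$ is superpolynomial in $n$, and the storage overhead grows sufficiently slowly. Fix $\theta\in(0,1]$. Over all codes and all batch distributions of randomness $\theta+o(1)$, the best average runtime is*
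$$(1+o(1))\,\frac{\theta\log n}{\mu n}.$$

The formal version is Theorem 8 in Sec. III-E. If $q/b$ is only a positive power of $n$ and the storage overhead is bounded, the runtime is still $\Omega(\log n/n)$.

A second example shows how splitting rows helps. Suppose that a batch has $n$ rows, one held uncoded by each worker, and that $s\le n/2$ workers straggle. In addition, cut every row into about $(n-s)/2$ pieces and encode the pieces across all workers with a MatDot code [2]. Each worker returns its uncoded inner product and $s$ linear combinations of its $n$ MatDot products. The master decodes $s$ checksums of $\mathbf A_S\mathbf x$ and uses them to fill in the $s$ missing entries.

These checksums are formed after the batch is drawn, so shuffling does not harm them. Each worker reads at most about five rows' worth of data, against $s+1$ under replication. Repeating the idea at several scales also makes the download constant.

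**Theorem 2 (The MatDot cascade, informal).** *Let $r\ge k$ and $b\ge n^3\log^2n$, and let the field be large enough. There is a randomized code that computes $\mathbf A_S\mathbf x$ from any $k$ of $n$ workers, for every batch $S$. Each worker stores $O(\frac{qr}k\log^*k)$ symbols, reads $O(\frac{br}k\log^*k)$ of them and, with high probability, returns $O(b/k)$ symbols.*

*If $r\ge\log_2n$ and $b\ge n\log^3n$, a clustered version has average runtime $O(\log^*n/n)$ under full shuffling.*

Here $\log^*k$ is the number of times $\log_2$ must be applied to bring $k$ down to at most $1$. The formal versions are Theorem 10 and Corollary 11 in Sec. IV-D. We do not know whether the factor $\log^*$ is necessary.

Sec. II reviews earlier work. Sec. III defines the model and proves the first result, Sec. IV proves the second, and Sec. V lists open problems.

## II. Related Work

### A. Coded Multiplication and Mini-Batches

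Our runtime model comes from [1]. The construction closest to ours is that of Sheth et al. [3]. They observed that the MatDot code of Dutta et al. [2] encodes each row separately, and so can be applied to a set of rows chosen at query time. Its drawback is that every worker returns a vector as long as the whole answer.

Entangled polynomial codes [4] and generalized PolyDot codes [5] shorten this vector by also coding across rows. When the batch is unknown in advance, that step must be postponed until it is drawn, and the saving in download is paid for in reading. Sec. IV-D gives the comparison.

Gradient coding [6], [7] applies to mini-batches, but processes each sample at least $s+1$ times to tolerate $s$ stragglers. The matching lower bound there concerns uncoded data. Corollary 6 shows that, under full shuffling and moderate storage, coding whole rows does not reduce this factor. Data, Song and Diggavi [8] extend coded multiplication to coordinate descent and stochastic gradient descent with Byzantine workers. Their coordinate sets follow a pattern common to all workers, and their stochastic steps use one row at a time.

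The short MDS codes of Sec. III-C are standard; see [9], [10]. Our cascade uses two further known ideas. Successive levels that repair a shrinking fraction of erasures appear in Tornado codes [11]. Spreading short codewords over pseudorandom groups is due to Alon, Edmonds and Luby [12]. A factor $\log^*$ also arises in the encoding circuits of Gál et al. [13]. The new step here is to compute the checksums of each level through a MatDot code, without storing any sum of rows.

### B. Local Decoding and Cell Sampling

Recovering a batch from few coded rows is an amortized form of local decoding [14]. Batch codes [15] address the related problem of balancing reads across servers.

Cramer, Xing and Yuan [16] decode arbitrary sets of Reed–Muller symbols with a constant number of queries per symbol, at vanishing rate. Blocki and Zhang [17] obtain amortized locality close to one for the Hadamard code when errors are rare. They also achieve constant rate for consecutive symbols in cryptographic settings, and study a relaxed variant in [18]. The first two constructions indicate why a lower bound must restrict storage.

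Our converse samples the stored symbols at random, as in [14] and the cell-sampling method [19]. It also uses posterior resampling, as in the proof of the spread lemma in [20], and a sequential coupling in the style of Marton [21]. Combining these tools gives the sharp constant and the dependence on entropy.

## III. The Price of Shuffling

In this section we determine the best runtime of whole-row codes. Logarithms are natural unless a base is shown. We write $H$, $I$ and $D$ for entropy, mutual information and relative entropy.

### A. Coded Mini-Batch Computation

Let $\mathbf A\in\mathbb F^{q\times r}$ have rows $\mathbf a_1,\dots,\mathbf a_q$. Throughout this section, $n\le b\le q/3$ and
$$L=\log(q/b).$$

**Definition 1 (Sampler).** A *sampler* is a random $b$-subset $S$ of $[q]$ with $\Pr(i\in S)=b/q$ for every $i$. Its *randomness* is $\theta=H(S)/\log\binom qb$.

Each part of a uniformly random partition of the rows into batches has randomness $1$. We will use the standard estimate $bL\le\log\binom qb\le b(L+1)$.

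**Definition 2 (Coded mini-batch algorithm).** Let $m$ divide $r$, and let $\sigma\ge1$. An algorithm with *$m$ packets per row* and *storage overhead* $\sigma$ consists of the following.

- There are at most $\sigma qm$ *packets*. Each is a function of $\mathbf A$ with values in $\mathbb F^{r/m}$ and is stored at one worker. The functions may be arbitrary if $\mathbb F$ is finite, and are linear otherwise.
- For each batch $S$, worker $j$ reads a set $R_j(S)$ of its packets. It returns one message, computed from these packets, $S$ and $\mathbf x$. The set read and the message length depend only on $S$.

A set of workers is *decodable* for $S$ if its messages, together with $S$ and $\mathbf x$, determine $\mathbf A_S\mathbf x$ for all $\mathbf A$ and $\mathbf x$. An algorithm with $m=1$ is a *whole-row code*.

The row-partitioned repetition and MDS codes of [1] are whole-row codes. Since $R_j(S)$ does not depend on $\mathbf x$, the packets read by a decodable set determine $\mathbf A_S$.

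### B. Probabilistic Model of Runtime

The full task reads $br$ symbols and outputs $b$ symbols. We define the size of the task of worker $j$ as
$$\ell_j(S)=\max\Big\{\frac{\text{symbols read}}{br},\ \frac{\text{symbols returned}}{b}\Big\}.$$
For a worker that multiplies whole rows by $\mathbf x$, the two ratios agree and give the task size of [1]. Our lower bounds use only the first ratio. We do not charge for multicasting the query or for decoding.

Worker $j$ finishes at time $\ell_j(S)X_j$. The $X_j$ are independent of each other and of $S$, and
$$\Pr(X_j>\tau)=e^{-\mu(\tau-1)}\qquad(\tau\ge1)$$
for a fixed $\mu>0$. The runtime $T$ is the first time at which the finished workers form a decodable set.

We use the following Chernoff bounds [22]. If $B$ is a sum of independent indicators with mean $\nu$, then
$$\mathbb Ee^{\lambda B}\le e^{\nu(e^\lambda-1)},\qquad \Pr(B\ge y)\le2^{-y}\ \ (y\ge6\nu),\qquad \Pr(B\le\nu/5)\le e^{-0.32\nu}.\tag{1}$$
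They also hold for hypergeometric $B$ [23].

We need one estimate on order statistics. Take at most $n$ clusters of $d$ workers, and let $M_{d,u}$ be the largest, over the clusters, of the $u$th smallest $X_j$ in a cluster. A union bound gives $\Pr(M_{d,u}>1+\tau)\le n2^de^{-\mu\tau(d-u+1)}$. Integrating the minimum of this bound and $1$ yields
$$\mathbb E M_{d,u}\le1+\frac{\log n+d+1}{\mu(d-u+1)}.\tag{2}$$

### C. Runtime of Striped Codes

Let $u$ divide $b$ and $q$, and partition the rows into *stripes* of $u$ rows. Form $N=\lfloor n/d\rfloor$ clusters of $d\ge u$ workers, and divide the stripes among them as evenly as possible. Encode each stripe across its cluster with a $(d,u)$ MDS code, which exists if $|\mathbb F|\ge d$. The *striped sampler* shuffles stripes instead of rows: it chooses $b/u$ stripes uniformly at random.

**Proposition 3 (Striped codes).** *Suppose that $d=o(n)$, $b/(n\log n)\to\infty$ and $L\to\infty$. The striped sampler has randomness $(1+o(1))/u$, the code has storage overhead $d/u$, and*
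$$\mathbb ET\le(1+o(1))\frac d{un}\Big(1+\frac{\log n+d+1}{\mu(d-u+1)}\Big).$$

*Proof.* The entropy $\log\binom{q/u}{b/u}$ lies between $bL/u$ and $b(L+1)/u$, which gives the randomness.

The number of chosen stripes in a cluster is hypergeometric, with mean at most $\nu=b/(uN)+1=(1+o(1))bd/(un)$. By (1), the expected maximum over the clusters is at most $(\log n+\nu(e^\lambda-1))/\lambda$ for every $\lambda>0$. Since $\nu/\log n\to\infty$, letting $\lambda\to0$ slowly makes this $(1+o(1))\nu$.

A worker's task size is the count of its cluster divided by $b$. The runtime is at most the largest task size times $M_{d,u}$, so (2) completes the proof. ∎

The case $u=d=1$ is the uncoded algorithm under full shuffling.

### D. An Entropy Bound for Arbitrary Codes

We first measure how much of a row a set of packets leaves undetermined. For a collection of packets and rows, let $\rho$ be its joint entropy under a uniform $\mathbf A$, divided by $(r/m)\log|\mathbb F|$. For an infinite field, use the rank of the corresponding linear forms, divided by $r/m$. In both cases $\rho$ is monotone and submodular, and a packet has $\rho\le1$.

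For a set $U$ of packets, put
$$h_i(U)=\frac{\rho(U,\mathbf a_1,\dots,\mathbf a_i)-\rho(U,\mathbf a_1,\dots,\mathbf a_{i-1})}{m}.$$
Then $h_i$ is nonincreasing, takes values in $[0,1]$, and has $h_i(\emptyset)=1$. It vanishes when $U$ determines $\mathbf a_i$. Telescoping gives $\sum_ih_i(U)=q-\rho(U)/m$, so
$$\sum_{i=1}^q\big(h_i(U)-h_i(U\cup U')\big)\le\frac{|U'|}m.\tag{3}$$

**Lemma 4 (Coupling).** *Let $P$ be the law of a random set that contains each packet $c$ independently with probability $p_c$, where $0<p_c\le p<1$. Any random set $Z$, with law $Q$, can be coupled to a set $V$ that contains each packet independently with probability $p$, so that*
$$\mathbb E\sum_{c\in Z\setminus V}\log\frac p{p_c}\le D(Q\|P).$$

*Proof.* Order the packets, and take independent uniform variables $\xi_c\in[0,1]$. Put $c$ in $V$ if $\xi_c<p$. Put $c$ in $Z$ if $\xi_c<v_c$, where $v_c$ is its conditional probability under $Q$ given the earlier decisions about $Z$. Given those decisions, $c\in Z\setminus V$ with probability $(v_c-p)_+$.

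The binary divergence $d(v\|p_c)$ is nonnegative and convex in $v$. Its derivative at $v=p$ is $\log\frac{p(1-p_c)}{p_c(1-p)}\ge\log\frac p{p_c}$. Hence $d(v_c\|p_c)\ge(v_c-p)_+\log(p/p_c)$. Take expectations, sum over $c$, and apply the chain rule for relative entropy. ∎

For $C>0$, define
$$\varepsilon(C)=\inf_{0<\eta<1}\Big\{\eta+\frac{C\log(e^2\sigma/\eta)+1+\log(L+2)}{L}\Big\}.$$
This function is nondecreasing. The choice $\eta=C/L$ shows that $\varepsilon(C)\to0$ whenever $L\to\infty$ and $C\log(2\sigma)=o(L)$.

The next lemma is the main step. We hide the packets that are read among randomly chosen decoys. The resulting view carries only a limited amount of information for each packet read. If the rows are well protected, however, the view must nearly identify the batch.

**Lemma 5 (Entropy bound).** *Fix a sampler and a code. Suppose that each batch $S$ is labeled ordinary or exceptional, and is assigned a set $R(S)$ of at most $Cb$ packets and a weight in $[0,1]$ for each worker. Give each packet the weight of its worker, and let $w_S(U)$ be the total weight of a set $U$ of packets. Assume that*
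$$w_S(R(S)\setminus U)\ge h_i(U)\tag{4}$$
*for every ordinary $S$, every $i\in S$ and every $U$. Then*
$$\theta\le\frac{\mathbb E\,w_S(R(S))}b+\Pr(S\text{ is exceptional})+\varepsilon(C).$$

*Proof.* Let $\gamma$ be the probability of an exceptional batch, and fix $\eta\in(0,1)$. Round the weights up to multiples of $1/\lceil L\rceil$, and let $w$ be the resulting random weight vector. Rounding preserves (4) and adds at most $Cb/L$ to the weight of $R(S)$. Since $n\le b$, we have $H(w)\le b\log(L+2)$.

*Step 1: the view carries little information.* Put $p=\eta/\sigma$ and $p_c=pe^{-Lw(c)}$, and let $P_w$ be the product law with these probabilities. Given $S$, draw $Z\sim P_w$ and set $W=R(S)\cup Z$.

The relative entropy of the law of $W$ given $S$, with respect to $P_w$, is $\sum_{c\in R(S)}\log(1/p_c)$. Its expectation bounds $I(S;W\mid w)$. Therefore
$$I(S;w,W)\le b\log(L+2)+L\,\mathbb E\,w_S(R(S))+Cb\log(e\sigma/\eta).\tag{5}$$

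*Step 2: the view locates a typical row.* Let $i$ be a uniformly chosen element of $S$. By Definition 1, $i$ is uniform on $[q]$. We claim that
$$I(i;w,W)\ge L(1-\eta-\gamma)-C.\tag{6}$$

Using fresh randomness, draw $(S',Z')$ from the conditional law of $(S,Z)$ given $(w,W)$. Then $(S',Z')$ has the same law as $(S,Z)$. The batch $S'$ has rounded weight vector $w$, and $W=R(S')\cup Z'$. By data processing,
$$I(i;w,W)\ge I(i;S')+I(i;Z'\mid S').\tag{7}$$

Given $S'$, the law of $Z'$ is $P_w$. Apply Lemma 4 to the law of $Z'$ given $(i,S')$. We obtain a set $V$ that is independent of $(i,S')$, contains each packet independently with probability $p$, and satisfies
$$I(i;Z'\mid S')\ge L\,\mathbb E\,w(Z'\setminus V).$$
Let $U=V\cup R(S')$. Since $R(S)\subseteq W$, we have $R(S)\setminus U\subseteq Z'\setminus V$. So (4) gives
$$I(i;Z'\mid S')\ge L\big(\mathbb E\,h_i(U)-\gamma\big).\tag{8}$$

For $a\in[q]$, define
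$$f_a(S')=\mathbb E_V\big[h_a(V)-h_a(V\cup R(S'))\big]\in[0,1].$$
By (3), $\sum_af_a(S')\le Cb$. Also by (3), and because $i$ is uniform and independent of $V$, we have $\mathbb E\,h_i(V)\ge1-\mathbb E|V|/(qm)\ge1-\eta$. Hence
$$\mathbb E\,h_i(U)\ge1-\eta-\mathbb Ef_i(S').\tag{9}$$

Convexity gives $e^{Lf}\le1+fe^L$ for $f\in[0,1]$, so $\frac1q\sum_ae^{Lf_a(S')}\le1+C\le e^C$. Apply the variational inequality $D(Q\|P)\ge\mathbb E_Q\phi-\log\mathbb E_Pe^\phi$, with $Q$ the law of $i$ given $S'$, $P$ uniform, and $\phi(a)=Lf_a(S')$. Averaging over $S'$ gives
$$I(i;S')\ge L\,\mathbb Ef_i(S')-C.\tag{10}$$
When (8)–(10) are substituted in (7), the terms in $f_i$ cancel. This proves (6).

*Step 3: the view nearly determines the batch.* By (6),
$$H(i\mid w,W)\le\log b+L(\eta+\gamma)+C.$$
List $S$ in a uniformly random order. Each entry of the list has the same joint law with $(w,W)$ as $i$ does. Subadditivity gives $H(S\mid w,W)+\log b!\le b\,H(i\mid w,W)$. Since $\log b!\ge b\log b-b$,
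$$H(S\mid w,W)\le b\big(L(\eta+\gamma)+C+1\big).$$
Add this to (5), use $H(S)\ge\theta bL$, and take the infimum over $\eta$. ∎

We first apply the lemma to a fixed number of stragglers.

**Corollary 6 (Tolerating $s$ stragglers).** *Suppose that, for every batch, any $n-s$ workers are decodable and at most $Cb$ packets are read in total. Then*
$$C\ge(s+m)\big(\theta-\varepsilon(C)\big).$$
*In particular, under full shuffling with $(s+1)\log(2\sigma)=o(L)$, a whole-row code needs $C\ge(1-o(1))(s+1)$. Replication achieves $C=s+1$.*

*Proof.* Let $R(S)=\bigcup_jR_j(S)$, give every worker weight $1/(s+m)$, and call every batch ordinary. To verify (4), assume $h_i(U)>0$ and put $E=R(S)\setminus U$.

After any $s$ or fewer packets are deleted from $R(S)$, the rest still determine $\mathbf a_i$. Thus $|E|>s$, and $U$ together with any $|E|-s$ packets of $E$ determines $\mathbf a_i$. By (3), $h_i(U)\le(|E|-s)/m$. Hence $|E|\ge s+mh_i(U)\ge(s+m)h_i(U)$, which is (4).

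Lemma 5 gives the first claim. For the second, either $C\ge s+1$ or $\varepsilon(C)\le\varepsilon(s+1)\to0$. ∎

### E. Optimal Runtime: The Shifted-Exponential Case

A fast algorithm need not tolerate every small set of stragglers. It may also use unequal task sizes that vary with the batch. The weights in Lemma 5 account for both possibilities.

**Theorem 7 (Runtime lower bound).** *For every sampler, every algorithm as in Definition 2, and every $0<C\le(\log n)/\mu$,*
$$\mathbb ET\ge(1-o(1))\,\frac C{mn}\big(\theta-\varepsilon(C)\big),$$
*where the term $o(1)$ depends only on $n$ and $\mu$.*

*Proof.* Let $n$ be large, and put
$$Y=\log n-3\log\log n,\qquad \tau=\tau(S)=\frac{\mathbb E[T\mid S]}{1-1/\log n}.$$
By Markov's inequality, $\Pr(T\le\tau\mid S)\ge1/\log n$. Call $S$ exceptional if $\tau>C/(mn)$. For such a batch, take $R(S)=\emptyset$ and all weights zero.

Now fix an ordinary batch. Call worker $j$ *active* if $0<\ell_j\le\tau$. Any other worker reads nothing or cannot finish by time $\tau$. Let $R(S)$ consist of the packets read by active workers, so that $|R(S)|\le n\tau bm\le Cb$. For active $j$, put $y_j=\mu\tau/\ell_j\ge\mu$. This worker is unfinished at time $\tau$ with probability at least $e^{-y_j}$.

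Call a set of active workers *blocking* if the packets read by the other active workers do not determine $\mathbf A_S$. If no member of a blocking set has finished, then $T>\tau$. In particular, blocking sets are nonempty. Call a blocking set *light* if its values $y_j$ sum to at most $Y$.

Choose a maximal family of disjoint light blocking sets. Let it have $\nu$ members and union $J$. By independence,
$$\frac1{\log n}\le(1-e^{-Y})^\nu,\qquad\text{so}\qquad \nu\le\frac{n\log\log n}{\log^3n}.$$
Moreover, $|J|\le\nu Y/\mu$.

Give weight $1$ to workers in $J$, weight $\min\{1,y_j/Y\}$ to the other active workers, and weight $0$ to the rest. Every blocking set either meets $J$ or is not light, so its weights sum to at least $1$. If $i\in S$ and $h_i(U)>0$, the workers holding packets of $R(S)\setminus U$ form a blocking set. This verifies (4). Finally,
$$\frac{w_S(R(S))}b\le m\Big(\frac{n\mu\tau}Y+|J|\tau\Big)\le\frac{mn\mu\tau}Y\Big(1+\frac{\nu Y^2}{\mu^2n}\Big)\le(1+o(1))\frac{mn\tau}C.$$

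For an exceptional batch, $1<mn\tau/C$. Lemma 5 therefore gives $\theta\le(1+o(1))\,mn\,\mathbb E\tau/C+\varepsilon(C)$, which is the claim. ∎

**Theorem 8 (Optimal whole-row codes).** *Fix $\theta\in(0,1]$ and put $u=\lfloor1/\theta\rfloor$. Let $n\to\infty$ with*
$$\frac b{n\log n}\to\infty,\qquad\sigma\to\infty,\qquad\frac{\log(q/b)}{\log n\,\log\sigma}\to\infty.$$

1. *For every sampler of randomness at least $\theta-o(1)$, every whole-row code with storage overhead $\sigma$ has $\mathbb ET\ge(\theta-o(1))\frac{\log n}{\mu n}$.*
2. *If $u(u+1)$ divides $b$ and $q$, and $|\mathbb F|\ge n$, then some sampler of randomness $\theta+o(1)$ and some such code have $\mathbb ET\le(\theta+o(1))\frac{\log n}{\mu n}$.*

*Proof.* For the first part, apply Theorem 7 with $m=1$ and $C=(\log n)/\mu$. The hypotheses give $\varepsilon(C)\to0$.

For the second, let $d\to\infty$ with $d=o(\log n)$ and $2d\le\sigma$. Store the two striped codes with stripe sizes $u$ and $u+1$. By Proposition 3, stripe size $v\in\{u,u+1\}$ gives randomness $(1+o(1))/v$ and average runtime at most $(1+o(1))\log n/(v\mu n)$.

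Write $\theta=\lambda/u+(1-\lambda)/(u+1)$, and draw from the first striped sampler with probability $\lambda$ and from the second otherwise. The entropy of the mixture is within $\log2$ of the average entropy. On each batch, use the applicable code with the smaller expected runtime. Averaging gives the claim. ∎

**Remark 1 (Polynomially many batches per pass).** Suppose that $q/b\ge n^c$ for a constant $c>0$, that $\sigma$ is bounded, and that $\theta$ is bounded away from zero. Take $\eta=\theta/4$, and let $C$ be a small enough constant multiple of $\log n$. Then $\varepsilon(C)\le\theta/2$ for large $n$, so
$$\mathbb ET=\Omega\Big(\frac{\log n}{mn}\Big).\tag{11}$$
This covers the batch size $b=q/n$ used for shuffling in [1], provided $q\ge n^2$.

**Remark 2 (Keeping the full speedup).** Proposition 3 with $u=\lceil\log n\rceil$ and $d=2u$ gives runtime $O(1/n)$ at randomness $\Theta(1/\log n)$. Conversely, let $\sigma$ be bounded and $L\ge\log^3n$. Taking $\eta=1/\log n$ gives $\varepsilon((\log n)/\mu)=O(1/\log n)$. By Theorem 7, a whole-row code with runtime $O(1/n)$ then requires $\theta=O(1/\log n)$.

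## IV. The MatDot Cascade

The bound (11) leaves room for codes that cut rows into many packets. Each packet then produces its own inner product, and the difficulty is to avoid sending all of these to the master.

### A. Setup and Notation

Let $n\ge2$ and $1\le k\le n$. Assume that $r\ge k$, $q\ge b\ge n^3\log^2n$ and $|\mathbb F|\ge b$. The real field is allowed. Fix distinct $\alpha_1,\dots,\alpha_n\in\mathbb F$.

The code has $\Lambda$ levels. Level $t$ cuts each row into $m_t$ pieces, where
$$m_1=\lceil k/2\rceil,\qquad m_{t+1}=\lceil\log_2m_t\rceil.$$
This sequence reaches $1$ within $1+\log^*k$ terms, and $\Lambda$ may be any index up to that point. Since $m_{t+1}\le\frac23m_t$, we have $\sum_t1/m_t\le3$ and $\sum_{t'\ge t}m_{t'}\le3m_t$.

We recall the MatDot code [2]. Pad $\mathbf a_i$ and $\mathbf x$ with zeros, and cut them into pieces $\mathbf a_i^{(v)}$ and $\mathbf x^{(v)}$ of length $\lceil r/m_t\rceil\le2r/m_t$. Define
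$$\mathbf a_{i,t}(\zeta)=\sum_{v=0}^{m_t-1}\mathbf a_i^{(v)}\zeta^v,\qquad \mathbf x_t(\zeta)=\sum_{v=0}^{m_t-1}\mathbf x^{(v)}\zeta^{m_t-1-v},\qquad P_{i,t}=\langle\mathbf a_{i,t},\mathbf x_t\rangle.$$
The polynomial $P_{i,t}$ has degree at most $2m_t-2$, and its coefficient of $\zeta^{m_t-1}$ is $\langle\mathbf a_i,\mathbf x\rangle$.

Level $t$ uses a list of $g_t$ sets of workers, called *groups*. For a set $K$ of $k$ workers, a group of level $t$ is *$K$-bad* if it contains fewer than $2m_t-1$ members of $K$. Level $1$ has the single group $[n]$, which is never bad. Put $\pi_t=\min\{1,10m_t/k\}$ for all $t$. For $2\le t\le\Lambda$, put
$$g_t=3nm_1m_2,\qquad\delta_t=\frac1{m_{t-1}m_t}.$$
Finally, set $\delta_{\Lambda+1}=1$.

**Lemma 9 (Groups).** *For each $2\le t\le\Lambda$, the groups can be chosen so that every worker lies in at most $6\pi_tg_t$ of them and, for every $K$, at most $\delta_tg_t$ of them are $K$-bad.*

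*Proof.* Put each worker in each group independently with probability $\pi_t$. If $\pi_t=1$, no group is bad. Otherwise a group has $10m_t$ members of $K$ on average. By (1), it is $K$-bad with probability at most
$$e^{-3.2m_t}\le2^{-m_t}8^{-m_t}\le\delta_t/8.$$
Both $\delta_tg_t$ and $\pi_tg_t$ are at least $3n$. By (1) and a union bound, one of the required properties fails with probability at most $2^n2^{-3n}+n2^{-18n}<1$. ∎

We fix such lists from now on.

### B. Coding Scheme

*1) Storage.* For every row $i$ and level $t$, choose a group $G_t(i)$ uniformly from the list of that level, independently of all other choices. Each worker $j\in G_t(i)$ stores $\mathbf a_{i,t}(\alpha_j)$.

*2) Computation.* Let $S$ be a batch of at most $b$ rows, and put
$$\kappa_t=\lceil6\delta_{t+1}b/g_t\rceil+8n.$$
A row $i\in S$ is *$K$-exposed at level $t$* if $t=\Lambda$ or if $G_{t+1}(i)$ is $K$-bad. The batch is *regular* if both of the following hold.

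- (a) For every $K$ and $t$, each group of level $t$ is assigned at most $\kappa_t$ rows that are $K$-exposed at that level.
- (b) For every $j$ and $t$, at most $36\pi_tb$ rows $i\in S$ have $j\in G_t(i)$.

Label the rows of $S$ with distinct elements $\beta_i\in\mathbb F$. If $S$ is regular, then for every level $t$ and every group $G\ni j$ of that level, worker $j$ returns
$$\sum_{i\in S:\ G_t(i)=G}\beta_i^{\,e}\,P_{i,t}(\alpha_j),\qquad e=0,\dots,\kappa_t-1.\tag{12}$$
If $S$ is not regular, worker $j$ falls back on plain MatDot and returns $P_{i,1}(\alpha_j)$ for every $i\in S$.

*3) Decoding.* Suppose that the workers in $K$ have replied. For a regular batch, the master visits the levels in the order $\Lambda,\Lambda-1,\dots,1$. In each group $G$ that is not $K$-bad, it interpolates the values (12) and reads off the checksums
$$\sum_{i\in S:\ G_t(i)=G}\beta_i^{\,e}\,\langle\mathbf a_i,\mathbf x\rangle,\qquad e=0,\dots,\kappa_t-1.\tag{13}$$
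It subtracts the inner products it already knows and solves for the others. For an irregular batch, it interpolates each $P_{i,1}$.

### C. Example

**Example 1.** For $k=2^{17}$, the numbers of pieces are $65536,16,4,2,1$. Decoding starts at level $5$, where rows are stored whole in small groups. At levels $5,4,3,2$, the fractions of bad groups are at most $2^{-1},2^{-3},2^{-6},2^{-20}$.

A checksum at level $1$ is expensive, since decoding it takes almost $2^{17}$ symbols. For large $b$, however, that level needs only about $6\cdot2^{-20}b$ checksums. In the same way, each level leaves so few rows unknown that the next can afford its higher cost per checksum.

### D. Main Results

**Theorem 10 (Cost of the cascade).** *Under the assumptions of Sec. IV-A, there is a random linear code that encodes each row separately and has the following properties.*

1. *For every batch of at most $b$ rows, any $k$ workers are decodable.*
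2. *Each worker stores $O(\Lambda qr/k)$ symbols, and reads $O(\Lambda br/k)$ of them for any such batch.*
3. *For each fixed batch, with probability at least $1-2^{-n}$ over the code, every worker returns $O(m_\Lambda b/k)$ symbols. Otherwise each returns at most $b$ symbols.*

*The implied constants are absolute. Using all the levels gives $m_\Lambda=1$ and $\Lambda\le1+\log^*k$.*

Before the proof, we compare the costs per worker, omitting constant factors.

| Scheme | Symbols read | Symbols returned |
|---|---|---|
| MDS code [1], encoded anew for each batch | $br/k$ | $b/k$ |
| MatDot [2], [3] | $br/k$ | $b$ |
| Codes of [4], [5] with $m$ pieces per row | $br/m$ | $bm/k$ |
| Theorem 10 with two levels | $br/k$ | $(b/k)\log k$ |
| Theorem 10 with all levels | $(br/k)\log^*k$ | $b/k$ |

In the third line, the workers store each row's coded piece separately and combine rows after $S$ is drawn. Relative to the first line, the two overheads then multiply to $k$. For the cascade they multiply to $\log^*k$.

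The first line cannot be beaten, since any $k$ workers must together read $br$ symbols and return $b$. Thus the cascade has optimal download up to a constant, and optimal reading up to $O(\log^*k)$.

*Proof of Theorem 10.* We begin with decoding. An irregular batch is decoded because $k\ge2m_1-1$. For a regular batch, we show by downward induction on $t$ that after level $t$ the master knows $\langle\mathbf a_i,\mathbf x\rangle$ for every $i\in S$ whose group $G_t(i)$ is not $K$-bad.

Let $G$ be a group of level $t$ that is not $K$-bad. It supplies at least $2m_t-1$ evaluations of each polynomial in (12), so the master obtains (13). Every row of $G$ that is still unknown is $K$-exposed at level $t$. This holds by definition if $t=\Lambda$, and by the induction hypothesis otherwise. By (a), there are at most $\kappa_t$ such rows. The Vandermonde system (13) determines their inner products. Since the group of level $1$ is never bad, all rows are recovered.

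Next we bound the probability that a fixed batch is irregular. The choices at different levels are independent. By Lemma 9, the count in (a) is therefore a sum of independent indicators with mean at most $\delta_{t+1}b/g_t$. By (1), it exceeds $\kappa_t$ with probability at most $2^{-8n}$. There are at most $n$ levels, $3n^3$ groups per level and $2^n$ sets $K$. So (a) fails with probability at most $3n^42^{-7n}\le2^{-3n}$.

The count in (b) has mean at most $6\pi_tb$, and $\pi_tb\ge b/n\ge n$. So (b) fails with probability at most $n^22^{-36n}\le2^{-3n}$.

The same argument applies to all $q$ rows. Except with probability $2^{-3n}$, every worker holds pieces of at most $36\pi_tq$ rows at each level $t$. We condition the code on this event. A fixed batch is then irregular with probability at most $2\cdot2^{-3n}/(1-2^{-3n})\le2^{-n}$.

It remains to add up the costs. Since $\pi_t\lceil r/m_t\rceil\le20r/k$, each level contributes $O(qr/k)$ to a worker's storage. By (b), it contributes $O(br/k)$ to the reading for a regular batch. For an irregular batch, a worker reads at most $b\lceil r/m_1\rceil\le4br/k$ symbols.

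For a regular batch, the number of symbols that a worker returns is at most
$$\sum_{t=1}^\Lambda6\pi_tg_t\kappa_t\le\frac{360\,b}k\sum_{t=1}^\Lambda m_t\delta_{t+1}+\frac{540\,n}k\sum_{t=1}^\Lambda m_tg_t.$$
The first sum on the right equals $m_\Lambda+\sum_{t<\Lambda}1/m_{t+1}\le m_\Lambda+3$. The second is $O(nk\log^2n)$, so its term is $O(n^2\log^2n)$. This is $O(b/k)$ by the assumption on $b$. ∎

In the probabilistic model, it suffices to run the cascade on clusters of logarithmic size. This also weakens the requirements on $r$ and $b$.

**Corollary 11 (Runtime under full shuffling).** *Let $r\ge\log_2n$, $q\ge b\ge n\log^3n$ and $|\mathbb F|\ge b$. For the uniform sampler, there is a fixed linear code with storage overhead $O(\log^*n)$ and*
$$\mathbb ET=O\Big(\frac{\log^*n}n\Big).$$

*Proof.* Let $k=\lceil\log_2n\rceil$ and $d=2k$. Form $N=\lfloor n/d\rfloor$ clusters of $d$ workers, and divide the rows among them as evenly as possible.

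In each cluster, use Theorem 10 with all levels and batch bound $b'=\lceil12b/N\rceil$, adding zero rows to reach $\lceil12q/N\rceil$ rows. For large $n$ we have $d^3\log^2d\le b'\le b$, so the theorem applies. The storage overhead is $O(\log^*n)$. A cluster that receives more than $b'$ rows of the batch falls back on plain MatDot.

The number of batch rows in a cluster is hypergeometric with mean at most $2b/N$. By (1) and Theorem 10, some cluster falls back with probability at most $N(2^{-b'}+2^{-d})\le2/n$. A fallback task has size at most $1$. Every other task has size $O(\Lambda b'/(kb))=O(\log^*n/n)$. Hence the largest task size has expectation $O(\log^*n/n)$.

The runtime is at most this size times $M_{d,k}$, which is independent of it and has mean $O(1)$ by (2). Some realization of the random code does at least as well as the average. ∎

In the regime of Theorem 8, the bound of Theorem 7 shows that this runtime requires $m=\Omega(\log n/\log^*n)$ packets per row. The condition $r\ge\log_2n$ is therefore necessary there, up to a factor $O(\log^*n)$.

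**Remark 3 (Coded mini-batch gradient descent).** The least-squares gradient on a batch is $\mathbf A_S^T\mathbf z$, where $\mathbf z=\mathbf A_S\mathbf x-\mathbf y_S$. The second product needs no further storage. Worker $j$ returns $\sum_{i\in S}z_i\,\mathbf a_{i,1}(\alpha_j)$, which has $O(r/k)$ symbols, and any $m_1$ replies determine $\mathbf A_S^T\mathbf z$ by interpolation. The two-round gradient method of [1] thus extends to shuffled batches.

**Remark 4 (Arithmetic).** A worker spends $O(r)$ operations per level to encode $\mathbf x$, and one multiplication and addition per symbol read. By (b), it forms $O(b)$ inner products. The sums (12) are the first coefficients of $\sum_iP_{i,t}(\alpha_j)/(1-\beta_i\zeta)$, so fast polynomial arithmetic [24] produces all of them in $O(b\log^3b)$ operations. For $r\ge k\log^3b$, the number of field operations is therefore $O(\Lambda br/k)$.

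This count excludes the test of condition (a), which ranges over all sets $K$ but does not involve the data. The test can be omitted at the price of a detectable decoding failure of probability at most $2^{-n}$.

## V. Conclusion

We have studied coded computation on batches drawn after the data have been encoded. For whole-row codes, in the regime of Theorem 8, the best speedup is the reciprocal of the randomness of the batches. Splitting rows removes this restriction: a cascade of MatDot codes retains the speedup of [1] under full shuffling, up to a factor $O(\log^*n)$.

The main open problem is whether that factor can be removed. We have no lower bound that rules out constant reading and download overheads together. For a fixed number of stragglers and randomness $\theta=1/u$, striped codes read $1+\theta s$ rows per batch row. Corollary 6 and the trivial bound give only $\max\{1,\theta(s+1)\}$ asymptotically, which leaves a gap of up to a factor of two.

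Our results are asymptotic. We have not optimized constants, run experiments, or analyzed the numerical conditioning of the cascade over the reals. It would also be useful to know how the tradeoff changes when the master may send a small number of fresh coded rows with each batch.
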